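# Aspiration-Weighted Influence in Networks: Which Menus Guarantee a Unique Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite networks of agents who face different menus and follow the Aspiration-Weighted Luce Model of Ye (2026). Each agent mixes her own Luce rule with the choices she observes and renormalizes onto her menu. Link two menus if they intersect and neither contains the other. Equilibrium is unique for all networks, all positive Luce weights and all influence strengths below one if and only if every connected class of menus has a common alternative. It is then globally stable. A second, weaker condition on menus is necessary and sufficient for every network to have a stable equilibrium at almost all parameters. When that condition fails, suitably built networks approximate any continuous law of motion on a cube, up to rescaling and delay, and computing an approximate equilibrium is PPAD-hard. The negative results hold under every cap on influence above one half. With influence at most one half, equilibrium is unique and globally stable for all menus.

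## 1 Introduction

When does imitation among people with different options settle on a predictable pattern of choice? A shopper copies friends whose stores stock other brands. A physician follows colleagues who prescribe from other formularies. A student looks to classmates who are eligible for other courses. Each discards what she cannot choose and adopts some of the rest, and each is watched in turn.

The Aspiration-Weighted Luce Model (AWLM) of Ye (2026) describes one such decision maker. She places weight $\alpha$ on an influencer's choices and weight $1-\alpha$ on her own Luce rule, and conditions the mixture on her menu. Ye characterizes this rule and identifies its parameters, taking the influencer's behavior as given. Multiple influencers, endogenous exposure and networks are left open.

These extensions matter for prediction. Identified parameters give a definite counterfactual only if they determine an outcome once everyone responds. With a common menu the equilibrium conditions are linear, and the solution is unique and stable (Chambers, Cuhadaroglu and Masatlioglu, 2023). With different menus the conditions are nonlinear, and four agents suffice for multiple equilibria.

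The cause is renormalization. Suppose a share $q_S$ of what an agent sees is feasible for her. A shift in exposure between two feasible goods then moves her choice by the factor $\alpha/(1-\alpha+\alpha q_S)$. This exceeds one when $\alpha>1/2$ and $q_S$ is small, so a chain of constrained followers can amplify a disturbance. We determine which families of menus allow the amplification to feed back on itself.

There are three main results. Say that two menus *overlap* if they intersect and neither contains the other, and group menus into connected classes under this relation.

- **Uniqueness.** Every society built from a family of menus has a unique equilibrium if and only if each class has a common alternative (Theorem 1). We call such families *anchored*. An outside option that everyone can choose and imitate is enough, however small its positive Luce weight.
- **Stability.** Every network has a stable equilibrium at almost all parameters if and only if the family satisfies a two-coloring condition (Theorem 2). We call such families *polar*.
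- **Arbitrary dynamics.** On a family that is not polar, the choice probabilities of $k$ agents in a suitable society can approximately follow any continuous law of motion, up to rescaling and delay (Theorem 3). Three goods suffice, with each agent lacking one.

| Family of menus | All $\alpha_i\le 1/2$ | Influence capped at any $\bar\alpha\in(1/2,1)$ |
|---|---|---|
| Anchored | Unique, globally stable equilibrium | Unique, globally stable equilibrium |
| Polar, not anchored | Unique, globally stable equilibrium | Stable equilibria exist generically and can be arbitrarily numerous |
| Not polar | Unique, globally stable equilibrium | The only equilibrium can be unstable, on an open set of parameters |

The negative results use large directed networks built for the purpose. They show what menus alone can guarantee and make no claim about a typical network.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 states the two characterizations and proves sufficiency. Section 5 develops the construction that gives necessity and arbitrary dynamics.

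## 2 Related Literature

**Stochastic Choice and Social Influence.** The individual rule is due to Ye (2026) and builds on Luce (1959). The difference identity in Lemma 1 is a rearrangement of Ye's two-exposure identity. The closest equilibrium result is that of Chambers, Cuhadaroglu and Masatlioglu (2023), whose agents share a menu. In that case the equations have the linear form of Friedkin and Johnsen (1990). Theorem 1 determines how far menus can differ before uniqueness and stability are lost.

**Uniqueness under Social Interactions.** In discrete choice with peer effects, uniqueness is usually obtained by bounding the strength of interaction (Brock and Durlauf, 2001; Xu, 2018). Volpe (2026) studies spectral conditions and allows negative interactions. Vojnović (2026) obtains uniqueness for regularized preference dynamics from a spectral bound, or from reversible attention and a shared preference kernel. Our Proposition 1 is a bound on interaction strength of the familiar kind. Theorems 1 and 2 instead restrict only feasible sets. Their form resembles Milchtaich's (2005) characterization of the road networks on which equilibrium is unique for all cost functions.

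**Methods.** The decomposition of a set family into overlap classes goes back to Fulkerson and Gross (1965). Our walks on ordered pairs resemble Gallai's (1967) forcing relation and the invertible pairs of Feder et al. (2012). Stable fixed points of order-preserving maps are a classical subject (Dancer and Hess, 1991), and the task here is to find when menus induce such an order. Theorem 3 is in the spirit of Smale's (1976) result for competing species. The use of agents as gates follows Daskalakis, Goldberg and Papadimitriou (2009), and the hardness reduction starts from Deligkas et al. (2022).

## 3 The Model

Let $\mathcal X$ be a finite set of alternatives and $\mathcal S$ a family of nonempty subsets, called menus. Vectors defined on a subset of $\mathcal X$ are extended by zero. For $v\in\mathbb R^{\mathcal X}$, write $v|_S$ for its restriction to $S$, $v(S)=\sum_{y\in S}v(y)$ and $\|v\|=\sum_y|v(y)|$. The point mass at $y$ is $\delta_y$.

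### 3.1 Societies and equilibrium

**Definition 1 (Society).** A *society on $\mathcal S$* is a finite set $N$ of agents. Agent $i$ has a menu $S_i\in\mathcal S$, Luce weights $u_i:S_i\to\mathbb R_{++}$, an influence strength $\alpha_i\in(0,1)$, and attention weights $w_{ij}\ge0$ with $w_{ii}=0$ and $\sum_jw_{ij}=1$. Several agents may share a menu, and some menus may be unused.

A *profile* is a point $p\in\mathcal P=\prod_i\Delta(S_i)$. We measure distance by $\|p-p'\|=\max_i\|p_i-p'_i\|$. Agent $i$ is exposed to $q_i=\sum_jw_{ij}p_j$ and responds according to the AWLM:

$$\Phi_i(p)(y)=\frac{(1-\alpha_i)\,u_i(y)/u_i(S_i)+\alpha_iq_i(y)}{(1-\alpha_i)+\alpha_iq_i(S_i)},\qquad y\in S_i. \tag{1}$$

Define her *baseline* $b_i=\frac{1-\alpha_i}{\alpha_i}\,u_i/u_i(S_i)$, which can be any vector in $\mathbb R^{S_i}_{++}$. Then

$$\Phi_i(p)=\frac{b_i+q_i|_{S_i}}{d_i(p)},\qquad d_i(p)=b_i(S_i)+q_i(S_i). \tag{2}$$

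Multiplying $b_i$ and $(w_{ij})_j$ by a common positive number leaves (2) unchanged. In Example 1 and Section 5 we therefore use weights that need not sum to one. The influence strength is then given by $\alpha_i/(1-\alpha_i)=\sum_jw_{ij}/b_i(S_i)$.

**Definition 2 (Equilibrium and stability).** An *equilibrium* is a profile with $\Phi(p)=p$. A *path* is a sequence of profiles with $p^{t+1}=\Phi(p^t)$. Let $D\Phi(p)$ denote the derivative on the tangent space of $\mathcal P$. An equilibrium $p$ is

- *stable* if all eigenvalues of $D\Phi(p)$ have modulus less than one;
- *unstable* if some eigenvalue has real part greater than one;
- *globally stable* if there are $C$ and $\lambda<1$ such that $\|p^t-p\|\le C\lambda^t\|p^0-p\|$ on every path.

An equilibrium exists by Brouwer's theorem, and in any equilibrium $p_i$ has support $S_i$. A globally stable equilibrium is unique, and differentiating the bound at $p^0=p$ shows that it is stable. Stability and instability both persist if all agents move only a fixed fraction of the way toward $\Phi(p)$ each period.

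**Special case: a common menu.** If all menus coincide, then $q_i(S_i)=1$. The map $\Phi$ is affine and contracts by the factor $\max_i\alpha_i$.

### 3.2 Amplification

**Lemma 1 (Difference identity).** *For profiles $p,p'$ let $v_i=\sum_jw_{ij}(p'_j-p_j)$. Then*

$$d_i(p)\big[\Phi_i(p')-\Phi_i(p)\big]=v_i|_{S_i}-v_i(S_i)\,\Phi_i(p'). \tag{3}$$

*Consequently $d_i(p)\|\Phi_i(p')-\Phi_i(p)\|\le\sum_jw_{ij}\|p'_j-p_j\|$.*

*Proof.* By (2), $d_i(p')\Phi_i(p')-d_i(p)\Phi_i(p)=v_i|_{S_i}$ and $d_i(p')=d_i(p)+v_i(S_i)$. This gives (3). Since $v_i(\mathcal X)=0$, we have $|v_i(S_i)|\le\|v_i|_{\mathcal X\setminus S_i}\|$. The right side of (3) therefore has norm at most $\|v_i\|$. ∎

The inequality is the standard total variation bound for conditioning.

**Proposition 1 (Moderate influence).** *If $\alpha_i\le1/2$ for all $i$, the society has a globally stable equilibrium.*

*Proof.* Let $p$ be an equilibrium, and note that $b_i(S_i)\ge1$. If $q_i(S_i)=0$, everyone whom $i$ observes has a menu disjoint from $S_i$, so $\Phi_i$ is constant. Otherwise $d_i(p)>1$. By Lemma 1, distance to $p$ shrinks each period by a fixed factor below one. ∎

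**Example 1 (Two equilibria).** Four agents each choose between two adjacent rungs of a quality ladder.

| Agent | Menu | Baseline | Attention |
|---|---|---|---|
| A | $\{1,2\}$ | $(80,1)$ | $78$ on B |
| B | $\{2,3\}$ | $(1,1)$ | $21$ on A, $147$ on D |
| C | $\{2,3\}$ | $(1,1)$ | $147$ on A, $21$ on D |
| D | $\{3,4\}$ | $(1,80)$ | $78$ on C |

Take $(p_A(2),p_B(2),p_C(3),p_D(3))=(\frac13,\frac12,\frac1{26},\frac1{21})$. Formula (2) returns $(\frac{40}{120},\frac8{16},\frac2{52},\frac4{84})$, so this is an equilibrium. By symmetry, so is $(\frac1{21},\frac1{26},\frac12,\frac13)$.

## 4 Characterization

### 4.1 Two conditions on menus

Two sets *overlap* if they intersect and neither contains the other. The *overlap classes* of $\mathcal S$ are the connected components of this relation on $\mathcal S$.

**Condition 1 (Anchoring).** An overlap class is *anchored* if its menus have a common alternative. The family $\mathcal S$ is anchored if every overlap class is.

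For the second condition, fix a class $\mathcal C$ and consider the alternatives in its union. Two of them are *clones* if they belong to the same menus of $\mathcal C$. An alternative is a *staple* if the set of menus of $\mathcal C$ containing it is maximal under inclusion. Every alternative is accompanied by a staple that belongs to all of its menus. Hence every nonempty intersection of menus of $\mathcal C$ contains a staple.

**Condition 2 (Polarity).** An overlap class is *polar* if, counting clones as one alternative:

1. its staples can be labeled positive or negative so that none of its menus contains two staples of the same sign; and
2. any two of its menus that share a non-staple contain the same staples.

The family $\mathcal S$ is polar if every overlap class is.

An anchored class has a single staple up to clones, and that staple lies in every menu. Anchoring therefore implies polarity.

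**Example 2 (The three cases).**

- Families with a common outside option are anchored. So are families whose menus are pairwise nested or disjoint, such as budget sets at common prices.
- The ladder $\{1,2\},\{2,3\},\dots,\{n-1,n\}$ with $n\ge4$ is polar but not anchored. Its staples $2,\dots,n-1$ alternate in sign.
- The family $\{1,2\},\{2,3\},\{1,3\}$ violates part 1 of polarity. The family $\{1,2,3\},\{2,3,4\},\{3,4,5\},\{4,5,6\}$ has staples $3$ and $4$ and violates part 2.

The next lemma lets us treat one class at a time.

**Lemma 2 (Reduction).** *Let $|\mathcal X|\ge2$. Let $U$ be minimal among the subsets of $\mathcal X$ that have at least two elements and overlap no menu. Put $\mathcal C=\{S\in\mathcal S:S\subsetneq U,\ |S|\ge2\}$.*

*(i) Either $\mathcal C$ is empty and $|U|=2$, or $\mathcal C$ is an overlap class with union $U$ and no clones.*

*(ii) Merge $U$ into one alternative, and let $\pi$ be the linear map that adds up the coordinates in $U$. The society with baselines $\pi b_i$ and the same attention weights has a response map $\hat\Phi$ satisfying $\pi\circ\Phi=\hat\Phi\circ\pi$. The merged family is anchored if $\mathcal S$ is, and polar if $\mathcal S$ is.*

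*Proof.* See Appendix B.1. ∎

### 4.2 Unique equilibrium

**Theorem 1 (Uniqueness Characterization).** *Fix $\bar\alpha\in(1/2,1)$. The following are equivalent.*

*(i) $\mathcal S$ is anchored.*

*(ii) Every society on $\mathcal S$ has a globally stable equilibrium.*

*(iii) Every society on $\mathcal S$ with all $\alpha_i<\bar\alpha$ has a unique equilibrium.*

*Moreover, if $\mathcal S$ is not anchored, societies on $\mathcal S$ with all $\alpha_i<\bar\alpha$ can have arbitrarily many stable equilibria.*

The idea is to measure each agent's deviation relative to her equilibrium probability of the common alternative. Any link that amplifies deviations amplifies that probability too, and the baseline adds a little more to it.

*Proof.* Clearly (ii) implies (iii). The last assertion is proved in Section 5.3, and it shows that (iii) implies (i). Here we prove that (i) implies (ii), by induction on $|\mathcal X|$. The case $|\mathcal X|=1$ is trivial.

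Take $U,\mathcal C,\pi$ from Lemma 2, an equilibrium $p$, and a path $p^t$. Then $\pi p$ is an equilibrium of the merged society and $\pi p^t$ is a path of it. By induction,

$$\varepsilon_t\equiv\|\pi p^t-\pi p\|\le C\lambda^t\|p^0-p\|,$$

with $C$ and $\lambda<1$ independent of the path.

*Step 1: Deviations inside $U$.* Let $e_i^t=\|(p_i^t-p_i)|_U\|$, and let $N_U$ be the set of agents with $S_i\in\mathcal C$ or $S_i\supseteq U$. Every other menu is a singleton or is disjoint from $U$, so $e_i^t=0$ outside $N_U$. If $N_U$ is empty we are done. For $i\in N_U$ we claim that

$$d_i(p)\,e_i^{t+1}\le\sum_jw_{ij}e_j^t+\varepsilon_t. \tag{4}$$

Apply Lemma 1 with $p'=p^t$. We have $\|v_i|_U\|\le\sum_jw_{ij}e_j^t$, and $|v_i(S)|\le\varepsilon_t$ for every set $S\supseteq U$. If $S_i\supseteq U$, restricting (3) to $U$ gives (4). If $S_i\in\mathcal C$, combine (3) with

$$|v_i(S_i)|\le\|v_i|_{U\setminus S_i}\|+|v_i(U)|.$$

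*Step 2: A weighted contraction.* By anchoring, some $o\in U$ is feasible for every agent in $N_U$. In equilibrium, $d_i(p)p_i(o)=b_i(o)+q_i(o)$ and $q_i(o)\le1$. Hence, for $i\in N_U$,

$$\sum_jw_{ij}p_j(o)\le\theta\,d_i(p)p_i(o),\qquad\theta\equiv\max_{i\in N_U}\frac1{1+b_i(o)}<1.$$

Let $E_t=\max_{i\in N_U}e_i^t/p_i(o)$. Dividing (4) by $d_i(p)p_i(o)$ gives

$$E_{t+1}\le\theta E_t+\frac{\varepsilon_t}{\min_{i\in N_U}b_i(o)}.$$

Since $E_0$ is at most a constant times $\|p^0-p\|$, we obtain $E_t\le C'(\lambda')^t\|p^0-p\|$ for any $\lambda'\in(\max\{\theta,\lambda\},1)$ and a suitable $C'$. Finally, $\|p^t-p\|\le E_t+\varepsilon_t$. ∎

*Remark 1 (Outside options).* Add a common fifth alternative to the four menus of Example 1, with any positive baseline weights. Equilibrium becomes unique. A common option that agents rarely choose on their own therefore cannot safely be omitted from the model.

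### 4.3 Stable equilibrium

**Theorem 2 (Stability Characterization).** *Fix $\bar\alpha\in(1/2,1)$.*

*(i) Suppose $\mathcal S$ is polar. For any agents, menus from $\mathcal S$ and attention weights, a stable equilibrium exists for Lebesgue-almost every $b=(b_i)_{i\in N}$.*

*(ii) Suppose $\mathcal S$ is not polar. For some agents, menus from $\mathcal S$ and attention weights, there is a nonempty open set of baselines, with all $\alpha_i<\bar\alpha$, on which the equilibrium is unique and unstable.*

*Proof.* Part (ii) is proved in Section 5.3. For part (i), we show by induction on $|\mathcal X|$ that every society on a polar family has an equilibrium $p$ with the following property:

(∗) The spectral radius of $D\Phi(p)$ is at most one, and it equals one only if $1$ is an eigenvalue.

The case $|\mathcal X|=1$ is trivial. Otherwise take $U,\mathcal C,\pi$ from Lemma 2 and an equilibrium $\hat p$ of the merged society satisfying (∗). The compact convex set $Z=\{p\in\mathcal P:\pi p=\hat p\}$ is mapped into itself by $\Phi$. Differences of its points lie in $V=\prod_iV_i$, where $V_i$ consists of the vectors on $S_i\cap U$ that sum to zero.

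At an equilibrium $p\in Z$, the derivative $D\Phi(p)$ preserves $V$ and induces $D\hat\Phi(\hat p)$ on the quotient. It is therefore enough to obtain (∗) for the restriction to $V$, and we may assume $V\ne\{0\}$.

*Step 1: An order.* Let $\sigma(y)$ equal $1$ for positive staples of $\mathcal C$, $-1$ for negative staples, and $0$ otherwise. Let $\Lambda$ contain the ordered pairs $(a,c)$ of distinct alternatives in a common menu of $\mathcal C$ with $\sigma(a)=1$ or $\sigma(c)=-1$. If $\mathcal C$ is empty, write $U=\{a,c\}$ and put $\Lambda=\{(a,c)\}$, $\sigma(a)=1$ and $\sigma(c)=-1$.

Let $K_i$ be the cone generated by the vectors $\delta_a-\delta_c$ with $(a,c)\in\Lambda$ and $a,c\in S_i$. Put $K=\prod_iK_i$. Each menu of $\mathcal C$ contains a staple and $\mathcal C$ is connected, so $K$ spans $V$. It therefore has nonempty interior in $V$. By part 1 of polarity, $\sigma(a)>\sigma(c)$ on $\Lambda$. Thus

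$$\ell(v)=\sum_i\sum_y\sigma(y)v_i(y)$$

is strictly positive on $K\setminus\{0\}$, and $K$ is pointed.

*Step 2: Responses preserve the order.* Choose an equilibrium $p\in Z$ that maximizes $\ell$ among equilibria in $Z$. For $p'\in Z$, define a linear map on $V$ by

$$\big(B(p')v\big)_i=\frac{\bar v_i|_{S_i}-\bar v_i(S_i)\Phi_i(p')}{d_i(p)},\qquad\bar v_i=\sum_jw_{ij}v_j.$$

By Lemma 1, $\Phi(p')-p=B(p')(p'-p)$ and $B(p)=D\Phi(p)|_V$.

We claim that $B(p')K\subseteq K$. By linearity, it suffices to show that the numerator lies in $K_i$ when $\bar v_i=\delta_a-\delta_c$ with $(a,c)\in\Lambda$. This is immediate if $S_i$ contains both alternatives, contains neither, or is a singleton.

Suppose $S_i\in\mathcal C$ contains $a$ but not $c$. If $\sigma(a)\ne1$, then $c$ is a negative staple. The menu $S_i$ shares $a$ with a menu that contains $c$, so part 2 of polarity makes $a$ a staple. Part 1 then makes it positive, a contradiction. So $\sigma(a)=1$, and the numerator is

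$$\delta_a-\Phi_i(p')=\sum_{y\in S_i}\Phi_i(p')(y)\,(\delta_a-\delta_y)\in K_i.$$

The case in which $S_i$ contains $c$ but not $a$ is symmetric.

*Step 3: The spectral radius.* By Step 2, $\Phi$ maps the compact convex set $Y=Z\cap(p+K)$ into itself. By the choice of $p$, it has no other fixed point there. Since $p$ has full support, there is $p^*\in Y$ with $p^*-p$ in the interior of $K$.

For $\eta\in(0,1)$, Brouwer's theorem gives $p^\eta\in Y$ with $p^\eta=(1-\eta)\Phi(p^\eta)+\eta p^*$. Every limit point as $\eta\to0$ is a fixed point in $Y$, so $p^\eta\to p$. The vector $v=p^\eta-p$ satisfies

$$v=(1-\eta)B(p^\eta)v+\eta(p^*-p).$$

Hence $v$ is interior to $K$, and $(1-\eta)B(p^\eta)$ maps $(-v+K)\cap(v-K)$ into itself. This set is a bounded neighborhood of zero in $V$, so the spectral radius of $B(p^\eta)$ is at most $1/(1-\eta)$. In the limit, that of $B(p)$ is at most one.

In finite dimensions, a linear map that preserves a closed, pointed convex cone with nonempty interior has its spectral radius as an eigenvalue (Birkhoff, 1967). This proves (∗).

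*Step 4: Generic baselines.* Consider $(p,b)\mapsto\Phi(p)-p$ on full-support profiles, with values in the tangent space of $\mathcal P$. Changing $b_i$ by a vector $h$ with $h(S_i)=0$ changes component $i$ by $h/d_i(p)$. The derivative is therefore onto. By the transversality theorem (Guillemin and Pollack, 1974), for almost every $b$ the map $D\Phi(p)-I$ is invertible at every equilibrium. For such $b$, an equilibrium satisfying (∗) is stable. ∎

## 5 Arbitrary Dynamics

Throughout this section fix $\bar\alpha\in(1/2,1)$ and write

$$g=\frac{\bar\alpha}{1-\bar\alpha}>1,\qquad\mu=1-\frac1g,\qquad\nu=\bar\alpha\mu=2\bar\alpha-1.$$

**Theorem 3 (Arbitrary Dynamics).** *Suppose $\mathcal S$ is not polar. Let $f:[0,1]^k\to[0,\nu]^k$ be continuous and let $\varepsilon>0$. There are a society on $\mathcal S$ with all $\alpha_i<\bar\alpha$, an alternative $x$, agents $1,\dots,k$ and an integer $L\ge1$ with the following property. On every path, the vector $s^t=(p_1^t(x),\dots,p_k^t(x))$ satisfies*

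$$\|s^{t+L}-f(s^t)\|_\infty<\varepsilon\qquad\text{for all }t\ge L.$$

*If $\mathcal S$ is polar but not anchored, the same holds for every continuous $f$ that is nondecreasing in the coordinatewise order.*

For the proofs, fix an overlap class $\mathcal C$ with no common alternative, chosen to be non-polar if $\mathcal S$ is not polar. It has at least three menus. All menus below belong to $\mathcal C$.

### 5.1 Walks through menus

Choose one representative from each set of clones. A *pair* is an ordered pair of distinct representatives that lie in a common menu.

A *step through $S$* is possible when $S$ contains exactly one member of the pair. That member is *retained* in its position. The other is replaced by a *new* representative in $S$, different from the retained one. A *walk* is a sequence of steps.

**Lemma 3 (Walks).** *There are a pair $(x,z)$ and a menu $T$ containing it such that:*

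*(i) There are walks $\Gamma_x,\Gamma_z$ from $(x,z)$ to itself, of a common length $m\ge2$, each ending with a step through $T$. The first always retains $x$, and the second always retains $z$.*

*(ii) Some walk from $(x,z)$ to itself passes through every menu of $\mathcal C$.*

*(iii) If $\mathcal C$ is not polar, some walk leads from $(x,z)$ to $(z,x)$.*

*Proof.* See Appendix B.2. ∎

Part (i) will provide amplification. Part (ii) will remove unwanted alternatives, and part (iii) will reverse the direction of a response.

### 5.2 Circuits

A *circuit* of length $L$ consists of agents arranged in nonempty layers $1,\dots,L$, with one *output* agent in layer $L$. Layer $0$ consists of finitely many *input* distributions in $\Delta(\mathcal X)$. Each agent observes only the preceding layer and responds by (2).

In a circuit, $b_i$ is a probability distribution on $S_i$ and $\sum_jw_{ij}\le g$. For now we allow zeros in $b_i$, and we allow agents who observe nobody. All denominators are at least one, so the output depends smoothly on the inputs and parameters.

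Say that an agent or input *displays* $s$ if its distribution is $s\delta_x+(1-s)\delta_z$. We use four elementary components.

**Constants.** An agent with menu $T$ who observes nobody can display any given number. She may be placed in any layer.

**Averages.** Take an agent with menu $T$ and baseline $\delta_z$. If she divides total weight $g$ equally among agents displaying $s_1,\dots,s_M$, she displays $\bar\alpha\sum_js_j/M$.

**Chains.** Given a walk, assign one agent to each step. She has that step's menu, a baseline concentrated on the new alternative, and weight $w\in(0,g]$ on her predecessor. Suppose the predecessor's choice is concentrated on the old pair. Then hers is concentrated on the new pair. The probability $a$ of the retained alternative, and its reciprocal $\xi=1/a$, change by

$$a\mapsto\frac{wa}{1+wa},\qquad\xi\mapsto1+\frac\xi w. \tag{5}$$

Whichever member is retained, the probability of the first member of the pair is transformed by a smooth map with positive derivative.

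**Filters.** Build a chain with unit weights along the walk of Lemma 3(ii), and give it an arbitrary input. An agent chooses an alternative outside her pair only if it is in her menu, is chosen by her predecessor, and is outside the predecessor's pair. No alternative lies in every menu, so the output is concentrated on $\{x,z\}$. If the input displays $s$, the output displays $\varphi_+(s)$, where $\varphi_+'>0$.

If $\mathcal C$ is not polar, append the walk of Lemma 3(iii). This gives a second filter, with $\varphi_-'<0$. By appending averages of a single agent, we give the two filters the same length.

The next component is a steep threshold. A long chain lets $x$ spread from a small seed, and the input controls the rate of spread. Small differences in that rate compound along the chain.

**Lemma 4 (Switch).** *Let $\eta>0$. There are smooth positive functions $A,H$ on $[0,1]$, with $A<1$, $A'<0$, $\mu-\eta\le H\le\mu$ and $|H'|\le\eta$, such that the following holds. For every $\tau\in[0,1]$ and $n\ge1$, some circuit whose length depends only on $n$ maps a display of $s$ to a display of $h_n(s)$, where*

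$$\frac1{h_n(s)}=\left(\frac{A(s)}{A(\tau)}\right)^n+\frac{1-A(s)^n}{H(s)}. \tag{6}$$

*The function $h_n$ is nondecreasing, and $h_n\le\mu$ for large $n$. As $n\to\infty$, $h_n\to0$ in $C^1$ on compact subsets of $[0,\tau)$, and $h_n\to H$ in $C^1$ on compact subsets of $(\tau,1]$.*

*Proof. Step 1: Delivering the same signal after different delays.* Let $J\ge1/\mu$ be an integer. The sum $1+\theta+\dots+\theta^{J-1}$ is below $1/\mu$ at $\theta=1/g$ and equals $J$ at $\theta=1$. Choose $\theta\in[1/g,1]$ so that it equals $1/\mu$.

Starting from the input, build a chain along the first $J$ steps of the repeated walk $\Gamma_z\Gamma_z\cdots$. Give the first agent weight $\theta^{J-1}$ and the others weight $1/\theta$. By (5), the chain maps $\xi$ to $\xi+1/\mu$. Its last agent therefore chooses $z$ with probability

$$\psi(s)=\frac{\mu(1-s)}{\mu+1-s},$$

whatever $J$ is. Note that $\psi'<0$.

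Fix an integer $r_0\ge1/\mu$. For $r=1,\dots,n$, build such a chain with $J=(r_0+r)m-1$. Each stops one step before the end of a copy of $\Gamma_z$, so its last pair is $(y',z)$ with $y'\notin T$.

*Step 2: Controlled growth.* Place a constant in layer $r_0m$ and build from it a chain along $n$ rounds of $\Gamma_x$. In each round the first $m-1$ agents have weight $g$. The last agent of round $r$ has menu $T$ and baseline $\delta_z$. For a small $\omega>0$, she puts weight $g-\omega$ on her predecessor and weight $\omega$ on the end of the $r$th chain from Step 1.

Her predecessor's pair is $(x,y)$ with $y\notin T$. If the predecessor chooses $x$ with probability $a$, her numerator in (2) is $(g-\omega)a\,\delta_x+(1+\omega\psi(s))\,\delta_z$. One round therefore maps the reciprocal probability of $x$ from $\xi$ to $A(s)\xi+D(s)$, where

$$\chi=\frac{1+\omega\psi}{g-\omega},\qquad A=\frac{\chi}{g^{m-1}},\qquad D=1+\chi\sum_{j=0}^{m-2}g^{-j}.$$

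Put $H=(1-A)/D$. At $\omega=0$ we have $A\equiv g^{-m}$ and $H\equiv\mu$. For $\omega>0$ we have $\chi>1/g$ and $\chi'<0$. Hence $A$ and $H$ have the stated properties when $\omega$ is small.

*Step 3: The output.* Let the constant display $A(\tau)^n$. Iterating the affine map $n$ times gives (6). Since $A$ and $D$ decrease in $s$, the function $h_n$ is nondecreasing.

The right side of (6) is a convex combination of $A(\tau)^{-n}$ and $1/H(s)$. It is therefore at least $1/\mu$ for large $n$. The limits follow by differentiating (6), because $A(s)/A(\tau)$ exceeds one for $s<\tau$ and is below one for $s>\tau$. ∎

**Lemma 5 (Approximation).** *Let $\varepsilon>0$ and take finitely many continuous functions from $[0,1]^k$ to $[0,\nu]$. If $\mathcal C$ is polar, assume they are nondecreasing. There are circuits of a common length $L\ge3$, one for each function $f$, with two properties. The output is concentrated on $\{x,z\}$ for all inputs. When the inputs display $s_1,\dots,s_k$, the output displays a number within $\varepsilon$ of $f(s)$.*

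*Proof.* See Appendix B.3. ∎

### 5.3 Closing the loop

Take $k$ circuits of a common length $L\ge3$, each with $k$ inputs, and let $G$ be their joint map from inputs to outputs. Identify input $l$ with the output agent of circuit $l$.

For $\zeta\in(0,1)$, add $\zeta$ to $b_i(y)$ for all $i$ and all $y\in S_i$. Give each agent who observes nobody weight $\zeta$ on a member of the preceding layer. The result is a society on $\mathcal S$ in the sense of Definition 1, with all $\alpha_i<\bar\alpha$. Its map $G^\zeta$ from inputs to outputs converges to $G$ in $C^1$ as $\zeta\to0$.

The layered structure has three consequences.

1. On every path, the output agents' choices $P^t$ satisfy $P^{t+L}=G^\zeta(P^t)$.
2. Equilibria correspond one-to-one to fixed points of $G^\zeta$.
3. At an equilibrium, the nonzero eigenvalues of $D\Phi$ are exactly the $L$th roots of the nonzero eigenvalues of $DG^\zeta$.

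To see the third, let $J_l$ be the derivative of layer $l$ with respect to layer $l-1$. The eigenvector equations are $J_lv_{l-1}=\lambda v_l$ with $v_L=v_0$. For $\lambda\ne0$ they reduce to $J_L\cdots J_1v_0=\lambda^Lv_0$.

*Proof of Theorem 3.* Apply Lemma 5 to the coordinates of $f$ with error $\varepsilon/2$, and close the loop. For $t\ge L$, the profile $P^t=G^\zeta(P^{t-L})$ is within $\sup\|G^\zeta-G\|$ of a profile concentrated on $\{x,z\}$. Both $G$ and $f$ are uniformly continuous. Hence $\|s^{t+L}-f(s^t)\|_\infty\le\varepsilon/2+o(1)$ as $\zeta\to0$, uniformly over paths and $t\ge L$. ∎

The remaining two proofs use one circuit, a filter followed by a switch. Take $\eta<\mu/8$ in Lemma 4, with $\eta\max\varphi_+'<1/2$. Set

$$F=h_n\circ\varphi,\qquad\tau=\varphi(\mu/2),$$

where $\varphi$ is $\varphi_+$ or $\varphi_-$. The map $G$ sends $\Delta(T)$ into the segment between $\delta_x$ and $\delta_z$. Its fixed points are therefore those of $F$. At a fixed point $s$, the derivative $DG$ has the eigenvalue $F'(s)$, and any other eigenvalues are zero.

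*Proof of the last assertion of Theorem 1.* Take $\varphi=\varphi_+$. By Lemma 4, $F\to0$ in $C^1$ on $[0,\mu/4]$, and $F\to H\circ\varphi_+$ in $C^1$ on $[3\mu/4,1]$. For large $n$, it maps each interval into itself with slope in $[0,1)$. So $G$ has two fixed points at which $DG$ has spectral radius below one.

Around each, choose a small closed ball in $\Delta(T)$, in a norm for which $DG$ has norm below one on the ball. For small $\zeta$, the map $G^\zeta$ contracts each ball into itself. The society then has two stable equilibria. The union of $r$ disjoint copies of it has at least $2^r$. ∎

*Proof of Theorem 2(ii).* Take $\varphi=\varphi_-$. Then $F$ is nonincreasing and has a unique fixed point $s_n$. For fixed $s<\mu/2$, the limit of $F(s)$ is at least $7\mu/8$. For fixed $s>\mu/2$, the limit is zero. Hence $s_n\to\mu/2$.

Evaluate (6) at $\varphi_-(s_n)$. Its first term, call it $\kappa_n$, converges to $2/\mu-1/H(\tau)>0$. Differentiating gives

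$$F'(s_n)=-s_n^2\left[n\,\kappa_n\frac{A'}{A}\big(\varphi_-(s_n)\big)+O(1)\right]\varphi_-'(s_n)\longrightarrow-\infty.$$

Fix $n$ with $F'(s_n)<-8$. The map $G$ has one fixed point, and $I-DG$ is invertible there. Fixed points of $G^\zeta$ exist and converge to it as $\zeta\to0$. By the implicit function theorem, $G^\zeta$ has exactly one for small $\zeta$. Its derivative there has a real eigenvalue $-\rho<-8$, and any other eigenvalues are close to zero.

Thus $D\Phi$ has the eigenvalue $\rho^{1/L}e^{\mathrm i\pi/L}$. Concavity of $\log\cos$ on $[0,\pi/3]$ gives $\cos(\pi/L)\ge8^{-1/L}$ for $L\ge3$, so this eigenvalue has real part above one. The unique equilibrium is unstable.

Finally, $1$ is not an eigenvalue of $D\Phi$. By compactness and the implicit function theorem, uniqueness and instability persist for all nearby baselines. ∎

### 5.4 Computation

**Corollary 1 (Hardness).** *Fix a non-polar family $\mathcal S$ and $\bar\alpha\in(1/2,1)$. There is $\delta>0$ such that the following problem is PPAD-hard: given a society on $\mathcal S$ with rational parameters and all $\alpha_i<\bar\alpha$, find a profile with $\|\Phi(p)-p\|\le\delta$.*

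*Proof.* See Appendix B.4. ∎

## 6 Conclusion

Whether mutual aspiration-weighted influence is guaranteed to have a determinate outcome can be read from the menus. If every overlap class has a common alternative, the individual parameters and the network determine one equilibrium, and adjustment reaches it from any starting point. Otherwise any cap on influence above one half permits multiple equilibria. If polarity fails as well, a stable equilibrium need not exist.

These guarantees range over all networks. A characterization for a fixed network together with a fixed assignment of menus remains open.

## Appendix A: Notation Glossary

| Symbol | Meaning |
|---|---|
| $\mathcal X,\ \mathcal S,\ \mathcal C$ | alternatives, family of menus, overlap class |
| $S_i,\ \alpha_i,\ b_i,\ w_{ij}$ | menu, influence strength, baseline, attention weights |
| $q_i,\ d_i,\ \Phi_i$ | exposure, normalizing factor, response |
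| $\bar\alpha,\ g,\ \mu,\ \nu$ | cap on influence, $\bar\alpha/(1-\bar\alpha)$, $1-1/g$, $2\bar\alpha-1$ |
| $(x,z),\ T$ | pair and menu from Lemma 3 |
| $\varphi_\pm,\ h_n$ | maps computed by the filters and the switch |

## Appendix B: Proofs

### B.1 Proof of Lemma 2

The set $U$ exists because $\mathcal X$ overlaps no menu. Every menu contains $U$, is contained in $U$, or is disjoint from it.

(i) If $\mathcal C$ is empty, no two-element subset of $U$ overlaps a menu, so $|U|=2$. Suppose $\mathcal C$ is nonempty, so that $|U|\ge3$. A menu that overlaps a member of $\mathcal C$ has at least two elements, meets $U$ and does not contain $U$. It therefore belongs to $\mathcal C$. Thus $\mathcal C$ is a union of overlap classes.

Let $\mathcal D$ be one of these classes and let $R\notin\mathcal D$ be a menu. If $R$ contains one member $S$ of $\mathcal D$, it contains them all. Indeed, a member overlapping $S$ meets $R$, cannot contain $R$, and does not overlap $R$, so it lies in $R$. If $R$ contains no member of $\mathcal D$, it lies inside a member or is disjoint from all of them. So the union of $\mathcal D$ overlaps no menu, and by minimality it equals $U$.

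Now take an inclusion-maximal $R\in\mathcal C$. Suppose some class $\mathcal D\subseteq\mathcal C$ does not contain $R$. Then $R$ meets a member of $\mathcal D$ and, by maximality, contains it. This gives $R\supseteq U$, a contradiction. Hence $\mathcal C$ is a single class. Two clones would form a proper subset of $U$ that overlaps no menu, so there are none.

(ii) If $S_i\subseteq U$, both $\pi\Phi_i(p)$ and $\hat\Phi_i(\pi p)$ are the point mass at the merged alternative. Otherwise restriction to $S_i$ commutes with merging, and the identity follows from (2).

Menus inside $U$ overlap only menus inside $U$. They all become one singleton, which is an anchored class. In every other class the elements of $U$ are clones or are absent. Merging them changes neither the overlaps nor the two conditions. ∎

### B.2 Proof of Lemma 3

In this proof we discard all clones except the representatives. This does not affect overlaps or inclusions between menus.

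Any two alternatives are now separated by some menu. If $a$ is a staple and $c\ne a$, some menu contains $a$ but not $c$. Every menu has at least two alternatives, since it overlaps another menu. Reversing every pair in a walk gives another walk, its *mirror*.

*Step 1: Following overlaps.* Let $R_0,\dots,R_n$ be menus in which consecutive ones overlap, and suppose $R_0$ contains exactly one member of the current pair. Then there is a walk through these menus in order.

To construct it, suppose the step through $R_l$ retains $c$. Choose the new alternative in $R_l\setminus R_{l+1}$ if $c\in R_{l+1}$, and in $R_l\cap R_{l+1}$ otherwise. Either way, $R_{l+1}$ contains exactly one member of the new pair.

The new alternative in the last step is unrestricted. If the first retained alternative lies in all the menus, it is retained throughout. Since $\mathcal C$ is connected, from any pair there is a walk ending with a step through any prescribed menu.

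*Step 2: Part (i).* Overlapping menus share a staple. If every menu had only one staple, all menus would have the same one and $\mathcal C$ would be anchored. So we may take $T$ minimal among the menus with at least two staples. We claim:

(†) If $a\in T$ is a staple and $c\in T\setminus\{a\}$, some walk that always retains $a$ leads from $(a,c)$ to a pair $(a,y)$ with $y\notin T$.

Choose a menu $R_0$ containing $a$ but not $c$, so $R_0\ne T$. Join it to $T$ by a sequence $R_0,R_1,\dots$ of distinct, consecutively overlapping menus. The menu just before $T$ is not contained in $T$. Let $R_n$ be the first menu in the sequence that is not contained in $T$.

The earlier menus are proper subsets of $T$, so each has exactly one staple. Consecutive menus share a staple, and therefore $R_0,\dots,R_n$ all contain $a$. Apply Step 1, choosing the last new alternative in $R_n\setminus T$. This proves (†).

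Fix distinct staples $x,z\in T$. Apply (†) to $(x,z)$ and take one more step through $T$, with new alternative $z$. This gives $\Gamma_x$. The same argument for $(z,x)$, mirrored, gives $\Gamma_z$. Repeating the two walks makes their lengths equal.

*Step 3: Part (ii).* From every pair, some walk leads to $(x,z)$ or to $(z,x)$. To see this, use Step 1 to reach a step through $T$, retaining some $c$. If $c\in\{x,z\}$, choose the other one as the new alternative. Otherwise choose $x$, apply (†) or its mirror with $a=x$, and step through $T$ with new alternative $z$.

Now start from $(x,z)$, visit every menu by Step 1, and return to $(x,z)$ or $(z,x)$. In the second case, append the mirror of the whole walk.

*Step 4: Part (iii).* Suppose no walk leads from $(x,z)$ to $(z,x)$. We show that $\mathcal C$ is polar.

Let $\mathcal R$ be the set of pairs reachable from $(x,z)$. It cannot contain both a pair and its reverse, because by Step 3 one of the two would lead to $(z,x)$.

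Call $c\in S$ a *head* of $S$ if $(c,y)\in\mathcal R$ for all $y\in S\setminus\{c\}$. Call it a *tail* if $(y,c)\in\mathcal R$ for all such $y$. A menu has at most one head and at most one tail. By Step 1, it has a head or a tail. We need three facts.

(a) *If $c$ is a head or tail of $S$ and $c\notin S'$, then $|S\cap S'|\le1$.* Say $c$ is a head, and let $y,y'\in S\cap S'$ be distinct. Steps through $S'$ take $(c,y)$ to $(y',y)$ and $(c,y')$ to $(y,y')$. This is impossible. The case of a tail is symmetric.

(b) *Every staple $a\in S$ is a head or tail of $S$.* Say $S$ has a head $c\ne a$. Choose $S'$ containing $a$ but not $c$. By (a), $S\cap S'=\{a\}$, so there is $y\in S'\setminus S$. A step through $S'$ takes $(c,a)$ to $(y,a)$. A step through $S$ then reaches $(y',a)$ for any $y'\in S\setminus\{a\}$. So $a$ is a tail. Symmetrically, if $S$ has a tail other than $a$, then $a$ is a head.

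(c) *No alternative $a$ is a head of a menu $S$ and a tail of a menu $S'$.* If $S\cap S'$ contained another alternative $y$, both $(a,y)$ and $(y,a)$ would lie in $\mathcal R$. Otherwise take $y\in S\setminus\{a\}$ and $y'\in S'\setminus\{a\}$. A step through $S'$ takes $(a,y)$ to $(a,y')$, while $(y',a)\in\mathcal R$. Both cases are impossible.

Label a staple positive if it is a head and negative if it is a tail. By (b) and (c) this is well defined, and part 1 of polarity holds.

If $S$ and $S'$ share a non-staple, they also share a staple, so $|S\cap S'|\ge2$. By (a) and (b), every staple of either menu belongs to the other. This is part 2. ∎

### B.3 Proof of Lemma 5

Choose $M$ with $\nu/M<\varepsilon/2$. Divide $[0,1]^k$ into cubes $\prod_l[a_l,a_l+\gamma]$. Take $\gamma$ so small that each given function varies by less than $\nu/M$ between points at distance at most $2\gamma$ in the maximum norm.

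Let $J$ exceed both $2k$ and the number of cubes. Choose $\eta\in(0,\varepsilon/2)$ with $(\mu-\eta)/J>\eta$. Call a number in $[0,\mu]$ *high* if it is at least $\mu-\eta$, and *low* if it is at most $\eta$.

We use finitely many switches from Lemma 4, with parameter $\eta/2$ and one common large $n$. Their outputs lie in $[0,\mu]$. Each is low on a prescribed compact set below its threshold and high on a prescribed compact set above it.

*Step 1: Tests.* For each grid value $a_l$, there is a *lower test* that is high when $s_l\ge a_l$ and low when $s_l\le a_l-\gamma$. Use the filter $\varphi_+$ followed by a switch with $\tau=\varphi_+(a_l-\gamma/2)$. If $a_l=0$, use the constant $\mu$.

If $\mathcal C$ is not polar, $\varphi_-$ similarly gives an *upper test* that is high when $s_l\le a_l+\gamma$ and low when $s_l\ge a_l+2\gamma$.

*Step 2: Conjunction and disjunction.* Consider the mean of at most $J$ numbers in $[0,\mu]$. It is at least $\mu-\eta$ if all are high. It is at most $\mu-(\mu-\eta)/J<\mu-\eta$ if one is low. An average followed by a switch is therefore high in the first case and low in the second. This is a conjunction.

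Likewise, the mean is at least $(\mu-\eta)/J>\eta$ if one number is high, and at most $\eta$ if all are low. This gives a disjunction.

*Step 3: Level sets.* Fix one of the functions $f$ and $j\in\{1,\dots,M\}$. For each cube that meets $\{f\ge j\nu/M\}$, take the conjunction of its tests, using only lower tests if $\mathcal C$ is polar. Let $Y_j$ be the disjunction over these cubes, or the constant $0$ if there are none.

If $f(s)\ge j\nu/M$, all tests of a cube containing $s$ are high, so $Y_j$ is high.

Suppose instead that $f(s)\le(j-1)\nu/M$. Consider a cube containing a point $s'$ with $f(s')\ge j\nu/M$, and suppose none of its tests is low. In the non-polar case, $\|s-s'\|_\infty\le2\gamma$. In the polar case, $s_l\ge s'_l-2\gamma$ for all $l$, and $f$ is nondecreasing. Either way $f(s)>f(s')-\nu/M$, a contradiction. So every conjunction is low, and $Y_j$ is low.

*Step 4: The output.* Average $Y_1,\dots,Y_M$. Put $t=Mf(s)/\nu$. The terms with $j\le t$ are high, and those with $j\ge t+1$ are low. Since $\bar\alpha\mu=\nu$, the output differs from $f(s)$ by at most $\nu/M+\eta<\varepsilon$.

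All filters have one length and all switches have one length. The construction is therefore layered, with the same length for every $f$, and constants can fill any empty layer. Inputs enter only through filters, so the output is always concentrated on $\{x,z\}$. ∎

### B.4 Proof of Corollary 1

An instance of Pure-Circuit has a set of nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two kinds of gates.

- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Choose continuous functions with values in $[0,\nu]$ such that:

- $f_0(s,s')=\nu$ if $\max\{s,s'\}\le\nu/10$, and $f_0(s,s')=0$ if $\max\{s,s'\}\ge9\nu/10$;
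- $f_1(s)=0$ if $s\le\nu/10$, and $f_1(s)=\nu$ if $s\ge\nu/2$;
- $f_2(s)=0$ if $s\le\nu/2$, and $f_2(s)=\nu$ if $s\ge9\nu/10$.

Fix three circuits that approximate them within $\nu/20$, by Lemma 5. Perturb these circuits as in Section 5.3, and then slightly further to make their parameters rational.

Given an instance, represent each node by the output agent of a copy of one circuit. Use $f_0$ for the output of a NOR gate and $f_1,f_2$ for the two outputs of a PURIFY gate. Connect the inputs as in the instance. The resulting society has size linear in the instance.

Suppose $\|\Phi(p)-p\|\le\delta$. The three circuits are fixed and their responses are Lipschitz. So each output agent's choice is arbitrarily close to the unperturbed circuit's response to its inputs, once the perturbation and $\delta$ are small. How small they must be does not depend on the instance.

In particular, all output agents, and hence all inputs, are nearly concentrated on $\{x,z\}$. By uniform continuity, we can fix the perturbation and $\delta$ so that each output agent's probability of $x$ is within $\nu/10$ of the relevant function of her inputs' probabilities of $x$.

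Read a probability as $0$ if it is at most $\nu/10$, as $1$ if it is at least $9\nu/10$, and as $\bot$ otherwise. By the choice of $f_0,f_1,f_2$, this assignment satisfies every gate. ∎
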